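\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bX}{\mathbb X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
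\title{Exact Excess Risk of the Minimum $\ell_q$-norm Interpolant Estimator and Necessary and Sufficient Conditions for Benign Overfitting under Weak Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the excess risk of the minimum $\ell_q$-norm interpolant in linear regression, $1<q<\infty$, for independent heavy-tailed features with arbitrary variances and for an arbitrary signal. The answer depends on a parameter $v$ computed from the spectrum of $\Sigma^{q'/2}$. If $v$ stays away from zero, the excess risk is at least of the order of the noise variance. If $v\to0$, the interpolant agrees with an explicit coordinatewise $\ell_q^q$-penalized estimator, up to an error that is negligible compared with its own excess risk. This gives matching upper and lower bounds, the leading constant, and a characterization of benign overfitting. In particular, the sufficient conditions of Adamczak, Lecu\'e, Shang and Strzelecka remain sufficient without their Dvoretzky--Milman restriction on the sample size, and they are then also necessary when the signal-to-noise ratio is bounded. The features need four moments and more than $2q'-2$ moments, and the exponent $2q'-2$ cannot be lowered.
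\end{abstract}

\tableofcontents

\section{Introduction}

Overparameterized predictors are routinely trained until they fit noisy data perfectly, and they often predict well nonetheless \cite{ZBHRV}. Linear regression is the standard setting for the study of this \emph{benign overfitting} \cite{BLLT}. The interpolating solution that is reached depends on the algorithm: mirror descent with potential $\|\cdot\|_q^q$, started at the origin, selects the one of smallest $\ell_q$-norm \cite{GLSS}. For $q=2$ its excess risk is known precisely. We compute it for every $1<q<\infty$, throughout the regime in which overfitting can be benign.

\paragraph{The model.} We observe $N$ independent copies of $(X,Y)$, where $Y=\ip{X}{\beta^*}+\xi$. The vector $X\in\R^p$, $p>N$, has independent centered coordinates and covariance $\Sigma=\diag(\sigma_1,\dots,\sigma_p)$, and the noise $\xi$ has variance $\sigma_\xi^2$. With $\bX$ the design matrix and $\bxi$ the noise vector, the estimator and the excess risk are
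\[
\hat\beta=\argmin\bigl\{\|\beta\|_q:\ \bX\beta=\bX\beta^*+\bxi\bigr\},\qquad \cE(\beta)=\|\Sigma^{1/2}(\beta-\beta^*)\|_2^2 .
\]
We put $\cE(\hat\beta)=\infty$ if no interpolant exists. We consider sequences of problems with $N\to\infty$ and $q$ fixed, and we write $q'=q/(q-1)$. Overfitting is called benign if $\cE(\hat\beta)/\sigma_\xi^2\to0$ in probability.

\paragraph{Literature review.} For $q=2$, two-sided bounds are proved in \cite{BLLT,TB,LS}, a risk formula with multiplicative error in \cite{CM}, and a description through a Gaussian sequence model in \cite{HX}. For other norms and Gaussian features, Koehler, Zhou, Sutherland and Srebro \cite{KZSS} gave sufficient conditions for benign overfitting, and raised the questions of their necessity and of non-Gaussian features. Donhauser, Ruggeri, Stojanovic and Yang \cite{DRSY} found the order of the risk for $q<2$, isotropic Gaussian features and a $1$-sparse signal. Kur and Bizeul \cite{KB} extended the upper bound to isotropic sub-Gaussian features. Barzilai and Shamir \cite{BS} proved upper bounds for general norms and independent sub-Gaussian features. Exact limits for $q\ne2$ are available for Gaussian features with $p$ proportional to $N$ \cite{VH,KRDM}; for universality of regularized estimators in that regime see \cite{HS}. These limits have additive errors and concern a regime where overfitting is not benign.

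The closest work is that of Adamczak, Lecu\'e, Shang and Strzelecka \cite{ALSS}. For $J\subsetneq[p]$ put
\[
\ell_J=\Bigl(\sum_{j\notin J}\sigma_j^{q'/2}\Bigr)^{1/q'},\qquad R_J=\frac{\bigl(\sum_{j\notin J}\sigma_j^{q'/2}\bigr)^2}{\sum_{j\notin J}\sigma_j^{q'}} .
\]
Their Theorem~1.1 concerns $1<q\le2$, $\sigma_\xi=O(1)$, and features with $2q'+\eps$ moments. It states that $\cE(\hat\beta)\to0$ in probability if, for some $J$ with $|J|\to\infty$,
\begin{equation}\label{eq:ALSS}
\frac{|J|}N\to0,\qquad \|\beta^*_J\|_q\frac{\ell_J}{\sqrt N}\to0,\qquad \|\Sigma^{1/2}\beta^*_{J^c}\|_2\to0,\qquad \frac{N\sigma_\xi^2}{R_J}\to0,
\end{equation}
\emph{provided that} $N\le c\,d_*$ for a small constant $c$. Here $d_*\asymp\ell_J^2/\max_{j\notin J}\sigma_j$ is a Dvoretzky dimension; it satisfies $d_*\lesssim R_J$ and can be polynomially smaller than $R_J$. For $q>2$ they prove a version with additional logarithmic factors. All their risk bounds are upper bounds.

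\paragraph{Our contributions.} Let $w_j=\sigma_j^{q'/2}$, let $g$ be a standard Gaussian variable, and let $\kappa=\E|g|^{q'}$. Define $\Lambda>0$, $v\in(0,1)$ and $\nu>0$ by
\begin{equation}\label{eq:Lambda}
\sum_{j=1}^p\frac{w_j}{w_j+\Lambda}=N,\qquad v=\frac1N\sum_{j=1}^p\Bigl(\frac{w_j}{w_j+\Lambda}\Bigr)^2,\qquad \nu=N^{q/2-1}(\kappa\Lambda)^{q-1},
\end{equation}
and for $\mu>0$ set
\[
B(\mu)=\sum_{j=1}^p\min\Bigl\{\sigma_j|\beta_j^*|^2,\ \frac{\mu^2|\beta_j^*|^{2q-2}}{\sigma_j}\Bigr\}.
\]
We write $U\asymp_PV$ if both $U/V$ and $V/U$ are bounded in probability.

\begin{Theorem}[See Theorem~\ref{thm:exact} and Corollaries~\ref{cor:iff} and \ref{cor:split}]\label{thm:intro}
Let $1<q<\infty$ and $\sigma_\xi>0$. Assume that the noise has bounded kurtosis, and that the normalized features have bounded moments of some order $s\ge4$ with $s>2q'-2$.
\begin{enumerate}
\item For all variances $\sigma_j$ and all signals $\beta^*$,
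\[
\min\{\cE(\hat\beta),\sigma_\xi^2\}\asymp_P\min\bigl\{\sigma_\xi^2v+B(\nu\sigma_\xi^{2-q}),\ \sigma_\xi^2\bigr\}.
\]
Thus overfitting is benign if and only if $v\to0$ and $B(\nu\sigma_\xi^{2-q})=o(\sigma_\xi^2)$.
\item If $v\to0$, then $\cE(\hat\beta)/\cE(\tilde\beta)\to1$ in probability, where $\tilde\beta$ is the explicit estimator \eqref{eq:tilde}.
\item If $\sigma_\xi$ is bounded away from $0$ and $\infty$, and $\|\Sigma^{1/2}\beta^*\|_2=O(1)$, then overfitting is benign if and only if \eqref{eq:ALSS} holds for some $J$.
\end{enumerate}
\end{Theorem}

\emph{No sample size window.} There is no condition on $d_*$, no upper bound on $p$, and no logarithmic loss for $q>2$.

\emph{Relative error.} The approximation error is small compared with the excess risk itself, however fast the latter tends to zero. It therefore identifies both the rate and the leading constant.

\emph{Fewer moments.} The exponent $2q'$ of \cite{ALSS} is lowered to $2q'-2$, which is optimal (Example~\ref{ex:moments}).

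Unlike \cite{ALSS}, we give no explicit deviation probabilities, and we do not treat dependent coordinates.

\paragraph{Structure of the paper.} Section~\ref{sec:main} contains the results, comparisons, examples and an overview of the proof. The risk formula is proved in Sections~\ref{sec:proof} and \ref{sec:fine}, and the necessary and sufficient conditions in Section~\ref{sec:nec}. The random matrix estimates are proved in Section~\ref{sec:DM}, and two one-dimensional lemmas in the appendix.

\paragraph{Notation.} From now on $\|\cdot\|$ is the Euclidean or the operator norm, and $G$ is a standard Gaussian vector. For a set $I$ of indices, $x_I$ is the restriction of a vector (extended by zero when needed), and $Z_I$ is the submatrix of $Z$ with columns in $I$. The constants $C,c$ and those implicit in $\lesssim,\asymp$ depend only on the parameters $q,s,M$ fixed below. We write $u\sim u'$ if $u/u'\to1$, and ``whp'' means with probability tending to one. We pass to subsequences freely. We also use the diagonal argument: if $U_N(k)=o_P(1)$ for every fixed integer $k$, then $U_N(k_N)=o_P(1)$ whenever $k_N\to\infty$ slowly enough.

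\section{Main results in the weak moment case}\label{sec:main}

\subsection{Assumptions}

Fix $1<q<\infty$, $M\ge1$, and $s\ge4$ with $s>2q'-2$; note that $s>q'$. The following assumptions are in force throughout.
\begin{itemize}
\item[$(A_1)$] The noise $\xi$ is centered and independent of $X$, with $\E\xi^2=\sigma_\xi^2\ge0$ and $\E\xi^4\le M^4\sigma_\xi^4$.
\item[$(A_2)$] $X=\Sigma^{1/2}\zeta$, where $\Sigma$ is diagonal and positive definite, and the coordinates of $\zeta$ are independent and centered, with $\E\zeta_j^2=1$ and $\E|\zeta_j|^s\le M^s$.
\end{itemize}
Everything except $q,s,M$ may depend on $N$. We exclude the trivial case in which both $\sigma_\xi$ and $\beta^*$ vanish.

\subsection{The main result}

We first define an effective noise level $S$ and a penalty parameter $\mu$:
\[
\bar\beta=\argmin_{\beta\in\R^p}\Bigl\{\bigl(\sigma_\xi^2+\cE(\beta)\bigr)^{q/2}+\nu\|\beta\|_q^q\Bigr\},\qquad S^2=\sigma_\xi^2+\cE(\bar\beta),\qquad \mu=\nu S^{2-q}.
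\]
The objective is strictly convex and differentiable, and its first order condition shows that $S>0$. For $y\in\R^p$ let
\[
\beta_\mu(y)=\argmin_{\beta\in\R^p}\Bigl\{\frac12\|\Sigma^{1/2}\beta-y\|^2+\frac\mu q\|\beta\|_q^q\Bigr\}.
\]
This problem splits into $p$ one-dimensional problems, and comparing first order conditions gives $\bar\beta=\beta_\mu(\Sigma^{1/2}\beta^*)$. Define
\begin{equation}\label{eq:tilde}
\tilde\beta=\beta_\mu\Bigl(\Sigma^{1/2}\beta^*+\frac{\Sigma^{-1/2}\bX^\top\bxi}N\Bigr),\qquad
\cR=\E\,\cE\Bigl(\beta_\mu\Bigl(\Sigma^{1/2}\beta^*+\frac{\sigma_\xi G}{\sqrt N}\Bigr)\Bigr).
\end{equation}
Thus $\cR$ is the risk of an $\ell_q^q$-penalized estimator in a Gaussian sequence model. We write $\cR=\sum_j\cR_j$, where $\cR_j$ is the contribution of the $j$-th coordinate.

\begin{Theorem}[Exact excess risk]\label{thm:exact}
Suppose that $v\to0$. Then, for all signals $\beta^*$ and all noise levels $\sigma_\xi\ge0$:
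\begin{enumerate}
\item $\|\Sigma^{1/2}(\hat\beta-\tilde\beta)\|^2=o_P(\cR)$ and $\cE(\hat\beta)=(1+o_P(1))\,\cE(\tilde\beta)$;
\item $\cE(\hat\beta)\asymp_P\cR\asymp\sigma_\xi^2v+B(\mu)$;
\item if $\max_j\min\{\cR_j,\sigma_\xi^2/N\}=o(\cR)$, then $\cE(\hat\beta)=(1+o_P(1))\,\cR$.
\end{enumerate}
\end{Theorem}

The condition in item~3 holds if $\cR\gg\sigma_\xi^2/N$, and also if no coordinate contributes a fixed share of $\cR$. Since the sequence of problems is arbitrary, the theorem is uniform over the model. For example, for each $\delta>0$ there are $v_0,N_0>0$, depending only on $q,s,M,\delta$, such that $v\le v_0$ and $N\ge N_0$ imply $\PP(|\cE(\hat\beta)/\cE(\tilde\beta)-1|>\delta)\le\delta$.

\subsection{Necessary and sufficient conditions for benign overfitting}

The hypothesis $v\to0$ excludes no instance of benign overfitting.

\begin{Theorem}\label{thm:nec}
If $\sigma_\xi>0$ and $\liminf v>0$, then $\sigma_\xi^2/\cE(\hat\beta)=O_P(1)$, whatever the signal.
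\end{Theorem}

\begin{Corollary}\label{cor:iff}
If $\sigma_\xi>0$, then $\min\{\cE(\hat\beta),\sigma_\xi^2\}\asymp_P\min\{\sigma_\xi^2v+B(\nu\sigma_\xi^{2-q}),\sigma_\xi^2\}$.
\end{Corollary}

\begin{Corollary}\label{cor:split}
Let $\sigma_\xi=O(1)$, and let $L_0$ be the constant of Proposition~\ref{prop:smallball}.
\begin{enumerate}
\item If some $J$ satisfies \eqref{eq:ALSS} and $R_J\ge L_0N$, then $\cE(\hat\beta)=o_P(1)$. When $\liminf\sigma_\xi>0$, the inequality $R_J\ge L_0N$ follows from \eqref{eq:ALSS} for large $N$.
\item If $\liminf\sigma_\xi>0$, $\|\Sigma^{1/2}\beta^*\|=O(1)$ and $\cE(\hat\beta)=o_P(1)$, then some $J$ satisfies \eqref{eq:ALSS}.
\end{enumerate}
\end{Corollary}

These three statements are proved in Section~\ref{sec:nec}.

\subsection{Comparison with the literature}

\paragraph{Comparison with \cite{ALSS}.} Since $d_*\lesssim R_J$, Corollary~\ref{cor:split} contains Theorem~1.1 and Corollary~3.2 of \cite{ALSS}, up to the values of unspecified constants. To compare rates we use
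\begin{equation}\label{eq:vR}
v\asymp\min\Bigl\{1,\ \min_J\Bigl(\frac{|J|}N+\frac N{R_J}\Bigr)\Bigr\}.
\end{equation}
To see this, take all sums over $J^c$. By Cauchy--Schwarz, $N\ge\sum\frac{w_j}{w_j+\Lambda}\ge\frac{(\sum w_j)^2}{\sum w_j^2+\Lambda\sum w_j}$. If $R_J\ge2N$, this gives $\Lambda\ge\sum w_j/(2N)$, and so $v\le|J|/N+4N/R_J$. Conversely, if $v\le1/8$, take $J=\{j:w_j>\Lambda\}$. Then $|J|\le4Nv$, $\sum w_j^2\le4\Lambda^2Nv$ and $\sum w_j\ge\Lambda(N-|J|)\ge\Lambda N/2$, so $N/R_J\le16v$.

The inequality $\sum w_j\ge\Lambda(N-|J|)$ holds for every $J$. When $|J|\le N/2$ it gives $\nu\lesssim(\ell_J/\sqrt N)^q$. Bounding the minimum in $B$ by the geometric mean for $j\in J$, we then get
\begin{equation}\label{eq:BJ}
B(\nu\sigma_\xi^{2-q})\lesssim\|\Sigma^{1/2}\beta^*_{J^c}\|^2+\sigma_\xi^{2-q}\Bigl(\|\beta^*_J\|_q\frac{\ell_J}{\sqrt N}\Bigr)^q .
\end{equation}
By \eqref{eq:vR}, the dimension of the estimation subspace costs at most $\sigma_\xi^2|J|/N$. The bound on $\cE(\hat\beta)$ in \cite[Theorem~3.1]{ALSS} contains instead a term of order at least $\sigma_\xi^2(|J|/N)^{1/(3-q)}$ for $q<2$, and $\sigma_\xi^2(|J|/N)^{1/(q-1)^2}$ for $q>2$.

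\paragraph{Comparison with \cite{BS} and the Euclidean case.} The $\ell_q$ result of \cite[Corollary~1]{BS} assumes equal variances on $J^c$ and $N\ll|J^c|^{\min\{2/q',1\}}$, which is again the Dvoretzky--Milman window. For $q=2$ we have $\mu=\Lambda$ and
\[
\cR=\sigma_\xi^2v+\sum_j\frac{\Lambda^2\sigma_j|\beta_j^*|^2}{(\sigma_j+\Lambda)^2},
\]
which agrees with the formula of \cite{CM} up to the factor $1-v\to1$.

\subsection{Examples of covariance profiles}

In the examples $\sigma_\xi>0$ is fixed.

\begin{Example}[isotropic profile]
Let $\Sigma=I_p$ and $\beta^*=(1,0,\dots,0)$. Then $\Lambda=p/N-1$ and $v=N/p$, so overfitting is benign exactly when $N\ll p\ll N^{q'/2}$. This whole range lies outside the window of \cite{ALSS}. In it, $S\sim\sigma_\xi$ and $N^{-1/2}\ll\mu\ll1$. The one-dimensional problems give $\cR_1\sim\mu^2$, and $\cR_j\sim\sigma_\xi^2N(\kappa p)^{-2}\E|g|^{2q'-2}$ for $j\ge2$. Hence
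\[
\cE(\hat\beta)=(1+o_P(1))\Bigl(\sigma_\xi^{4-2q}\frac{(\kappa p)^{2q-2}}{N^q}+\frac{\E|g|^{2q'-2}}{\kappa^2}\cdot\frac{\sigma_\xi^2N}p\Bigr).
\]
For fixed $q$, this supplies the constants in the rate of \cite{DRSY}, for heavy-tailed features.
\end{Example}

\begin{Example}[power-law profiles]
Let $\sigma_j=j^{-\alpha}$ with $\alpha>0$ fixed, and let $J=\{1,\dots,k\}$. Always $R_J\le p$. If $\alpha>2/q'$, then $R_J=O(k+1)$. If $\alpha\le2/q'$, then $R_J\ge(k+1)\sum_{k<j\le p}1/j$. By \eqref{eq:vR} and its proof, $v\to0$ if and only if $p/N\to\infty$ and $\alpha\le2/q'$. So a faster decay rules out benign overfitting for every signal. For $\alpha=2/q'$ and $p=N^2$ one has $\Lambda\asymp(\log N)/N$, and $\cE(\hat\beta)\asymp_P1/\log N$ for every fixed finitely supported signal.
\end{Example}

\begin{Example}[the exponent $2q'-2$]\label{ex:moments}
Let $q<2$, $\Sigma=I_p$, $\beta^*=0$, and let the noise be Gaussian. Let the $\zeta_j$ be i.i.d.\ and standardized, with a density and with tails of order $x^{-(2q'-2)}$. All moments of order below $2q'-2$ are then finite. If $z_j$ are the columns of $\bX$, then $|\hat\beta_j|=p^{-1}|\ip{z_j}{\lambda_p}|^{q'-1}$, where $\lambda_p$ minimizes $\frac1{q'p}\sum_j|\ip{z_j}\lambda|^{q'}-\ip\bxi\lambda$.

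Fix $N$ and $\bxi\ne0$, and let $p\to\infty$. By the law of large numbers and convexity, $\lambda_p$ converges almost surely to a deterministic $\lambda_\infty\ne0$. Since $\E|\ip{z_1}{\lambda_\infty}|^{2q'-2}=\infty$, truncation gives $p\,\cE(\hat\beta)=p^{-1}\sum_j|\ip{z_j}{\lambda_p}|^{2q'-2}\to\infty$. On the other hand $p\,\cR\asymp\sigma_\xi^2N$. So $\cE(\hat\beta)/\cR\to\infty$ in probability if $p$ grows fast enough with $N$, and Theorem~\ref{thm:exact} fails for every $s<2q'-2$.
\end{Example}

\subsection{Overview of the proof of Theorem~\ref{thm:exact}}\label{sec:overview}

Write $r=q'$ and $\phi(t)=\sign(t)|t|^{r-1}$. Let $Z=\bX\Sigma^{-1/2}$, with columns $z_1,\dots,z_p\in\R^N$. Put
\[
\tau=\frac S{\sqrt N},\quad \varsigma=\frac{\sigma_\xi}S,\quad e_0=\frac{\bxi}{S\sqrt N},\quad a_j=\frac{w_j}{\kappa\Lambda},\quad \theta=\frac{\Sigma^{1/2}\beta^*}\tau,\quad \psi=\frac{\Sigma^{1/2}(\hat\beta-\beta^*)}\tau .
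\]
Let $P_j(y)=a_j^{1-q}|y+\theta_j|^q/q$. Since $a_j^{1-q}$ is proportional to $\sigma_j^{-q/2}$, the vector $\psi$ minimizes $\sum_jP_j(\psi_j)$ subject to $Z\psi=Ne_0$. Hence there is a Lagrange multiplier $\lambda\in\R^N$ with
\begin{equation}\label{eq:KKT}
\psi_j=a_j\phi(t_j)-\theta_j,\qquad t=Z^\top\lambda,\qquad Z\psi=Ne_0 .
\end{equation}
Let $\Psi_j(x)=\argmin_y\{(y-x)^2/2+P_j(y)\}$. This is the unique solution $y$ of $y=a_j\phi(x-y)-\theta_j$, so the first relation in \eqref{eq:KKT} reads
\begin{equation}\label{eq:fixed}
\psi_j=\Psi_j(t_j+\psi_j).
\end{equation}
With $\Psi(x)=(\Psi_j(x_j))_{j\le p}$, a change of variables in the definition of $\beta_\mu$ gives
\begin{equation}\label{eq:dict}
\Sigma^{1/2}(\tilde\beta-\beta^*)=\tau\Psi(Z^\top e_0),\qquad \cR=\tau^2\E\|\Psi(\varsigma G)\|^2,\qquad \|\Psi(0)\|^2=N(1-\varsigma^2).
\end{equation}
The size of $\Psi_j$ is measured by
\[
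m_j=\min\{1,a_j\}+\min\{|\theta_j|,|b_j|\},\qquad\text{where }b_j=\phi^{-1}(\theta_j/a_j).
\]
We set $m^2=\sum_jm_j^2$. The next two lemmas hold for arbitrary deterministic $a_j>0$ and $\theta_j\in\R$, and are proved in the appendix. Call a random vector $e\in\R^N$ \emph{spread} if $\|e\|\to1$ and $\|e\|_\infty\to0$ in probability.

\begin{Lemma}\label{lem:scalar}
\begin{enumerate}
\item $\Psi_j$ is nondecreasing and $1$-Lipschitz. Moreover $|\Psi_j(0)|\asymp\min\{|\theta_j|,|b_j|\}$ and $m_j\gtrsim\min\{1,a_j+|\theta_j|\}$.
\item $|\Psi_j(x)|\lesssim m_j(1+|x|)^{\max\{1,r-1\}}$. The functions $\Psi_j/m_j$, for all values of $(a_j,\theta_j)$, are equicontinuous on compact sets.
\item For each $\delta>0$ there is $c_\delta>0$ such that $|\Psi_j(x)|\ge c_\delta m_j$ whenever $|x-b_j|\ge\delta(1+|b_j|)$. Also $\sup_b\PP(|g-b|\le\delta(1+|b|))\to0$ as $\delta\to0$.
\end{enumerate}
\end{Lemma}

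\begin{Lemma}\label{lem:seq}
Let $e$ be spread and independent of $Z$, and let $\gamma=Z^\top e$. Then $\sum_{j\in I}\Psi_j(\gamma_j)^2\asymp_P\sum_{j\in I}m_j^2$ for every deterministic nonempty $I\subset[p]$. If $\max_j\min\{1,m_j\}=o(m)$ and $\varsigma\to1$, then $\|\Psi(\gamma)\|^2=\E\|\Psi(\varsigma G)\|^2+o_P(m^2)$.
\end{Lemma}

Our task is to prove that $\|\psi-\Psi(Z^\top e_0)\|=o_P(m)$. As in the feature space decomposition of \cite{BLLT,LS,ALSS}, we split the coordinates into an estimation part $H$ and a noise absorption part $T$. The cost of fitting a vector with the columns in $T$ then acts as a loss function for the coordinates in $H$. In \cite{ALSS,BS} this cost is compared with a Euclidean norm, and the problem defining $\bar\beta$ is a population form of the penalized problems found there. That comparison uses an upper Dvoretzky--Milman bound, which can fail outside the window.

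We use instead the second order behavior of the cost at the single point $Ne_0$. We show that an error $x$ on $H$ has second order cost $\|x\|^2/2$, up to $o(m^2)$. For $q<2$, a lower bound on $\|Zx\|$, proved with the independent \emph{rows} of $Z$, replaces the upper Dvoretzky--Milman bound. For $q>2$ the difficulty is that $\phi'$ is unbounded at zero, and we handle it by anti-concentration.

\section{Proof of Theorem~\ref{thm:exact}, the exact excess risk}\label{sec:proof}

\subsection{The stochastic ingredients}

By the Marcinkiewicz--Zygmund inequality, $\|\ip{z_j}u\|_{L^s}\lesssim\|u\|$ and $\|\ip\zeta x\|_{L^s}\lesssim\|x\|$ for deterministic $u$ and $x$. Let $D(x,y)=|x|^r/r-|y|^r/r-\phi(y)(x-y)$. By homogeneity and compactness,
\begin{equation}\label{eq:elem}
|\phi(x)-\phi(y)|\asymp|x-y|(|x|+|y|)^{r-2},\qquad D(x,y)\asymp(x-y)^2(|x|+|y|)^{r-2}.
\end{equation}

Below, $H$ and $T$ are disjoint deterministic subsets of $[p]$, and $(a_j)_{j\in T}$ are arbitrary deterministic positive weights. The weights are \emph{flat} if $\kappa\sum_Ta_j\sim N$ and $\max_Ta_j\to0$. The weights of Section~\ref{sec:overview} satisfy $\sum_j\kappa a_j/(1+\kappa a_j)=N$. They are therefore flat on $T$ as soon as $|T^c|=o(N)$ and $\max_Ta_j\to0$. Define
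\[
[x]_k=\Bigl(\frac1N\sum_{j\in T}a_j|x_j|^k\Bigr)^{1/k},\qquad \|y\|_*=\bigl[(y_j/a_j)_{j\in T}\bigr]_q .
\]
H\"older's inequality gives $|\ip yx|\le N\|y\|_*[x]_r$ for $x,y\in\R^T$. The following five propositions are proved in Section~\ref{sec:DM}.

\begin{Proposition}\label{prop:smallball}
There are an integer $L_0$ and $c>0$ with the following property. Let $\iota_j=\pm1$ and $\omega_j\ge0$ be deterministic, with $(\sum_j\omega_j)^2\ge L_0N\sum_j\omega_j^2$. Then whp, for all unit vectors $u\in\R^N$,
\[
\sum_j\omega_j\ind\{\iota_j\ip{z_j}u\le-c\}\ge c\sum_j\omega_j .
\]
In particular, for flat weights, whp $[Z^\top u]_r\gtrsim\|u\|$ for all $u$, and on the same event this remains true after deleting any one index from $T$.
\end{Proposition}

\begin{Proposition}\label{prop:RE}
Let $|H|=o(N)$ and $\sum_Ta_j\lesssim N$. For each $\eps>0$ there is $C_\eps$ such that whp, for all $x$ supported on $H\cup T$,
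\[
\|Zx\|\ge(1-\eps)\sqrt N\|x\|-C_\eps N\|x_T\|_* .
\]
\end{Proposition}

\begin{Proposition}\label{prop:op}
If $|H|=O(N)$, then $\|Z_H\|=O_P(\sqrt N)$. If $|H|=o(N)$, then $\|Z_H\|\le(1+o_P(1))\sqrt N$. In this case also $\|\Pi Z_H\|=o_P(\sqrt N)$ for every orthogonal projection $\Pi$ of rank $o(N)$ that is independent of $Z_H$.
\end{Proposition}

\begin{Proposition}\label{prop:gauss}
Let the weights be flat. For each fixed $K>0$,
\begin{equation}\label{eq:UI}
\sup_{\|u\|=1}\sum_{j\in T}a_j\ip{z_j}u^2\ind\{|\ip{z_j}u|>K\}\le(CK^{-2}+o_P(1))N .
\end{equation}
Let $h$ be a fixed bounded uniformly continuous function, and let $e$ be spread, with arbitrary dependence on $Z$. Put $h_j=\kappa a_jh(\ip{z_j}e)/N$. Then, up to errors of norm $o_P(1)$,
\[
\sum_{j\in T}h_j=\E h(g),\qquad \sum_{j\in T}h_jz_j=\E[gh(g)]\,e,\qquad \sum_{j\in T}h_jz_jz_j^\top=\E h(g)\,I_N+\E[(g^2-1)h(g)]\,ee^\top .
\]
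\end{Proposition}

\begin{Proposition}\label{prop:anti}
Let the weights be flat, and let $\lambda$ be a random vector with $\|\lambda-\bxi/(\sigma_\xi\sqrt N)\|=o_P(1)$. Put $\omega_j=a_j(1+\|z_j\|^2/N)$. Then, uniformly in $x\ge0$,
\[
\sum_{j\in T}\omega_j\ind\{|\ip{z_j}\lambda|\le x\}\le O_P(1)\Bigl(Nx+\sqrt N+\Bigl(N\sum_{j\in T}a_j^2\Bigr)^{1/2}\Bigr).
\]
\end{Proposition}

\subsection{Localization of the dual solution}

\begin{Proposition}\label{prop:loc}
Let the weights be flat and $|H|=o(N)$, with $H$ possibly empty. Let $e$ be spread, and suppose that $\gamma=Z^\top e$ satisfies $[\gamma]_s=O_P(1)$. Let $\lambda\in\R^N$ and $x\in\R^H$ be random, and put $t=Z^\top\lambda$ and $y=(a_j\phi(t_j))_{j\in T}$. Assume that
\[
\|Z_Hx+Z_Ty-Ne\|=o_P(N),\qquad \ip x{\gamma_H-t_H}\le o_P(\sqrt N)\|x\| .
\]
Then $\|\lambda-e\|+[t-\gamma]_r=o_P(1)$ and $\|x\|+\|y\|=o_P(\sqrt N)$.
\end{Proposition}

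\begin{proof}
For $j\in T$, let $\gamma_j^\circ$ be $\gamma_j$ clipped to $[-K,K]$, and let $y_j^\circ=a_j\phi(\gamma_j^\circ)$. Let $K\to\infty$ slowly. Since $\E[g\phi(g)]=\kappa$, Proposition~\ref{prop:gauss} gives $\|Z_Ty^\circ-Ne\|=o_P(N)$. We also have $\|y^\circ\|^2\le K^{2r-2}\sum_Ta_j^2=o(N)$ and $[\gamma-\gamma^\circ]_r^r\le K^{r-s}[\gamma]_s^s=o_P(1)$.

Put $\Delta=(x,y-y^\circ)\in\R^{H\cup T}$ and $d=[t-\gamma^\circ]_r$, so that $\|Z\Delta\|=o_P(N)$. On the event $[\gamma^\circ]_r\le A$ we have $[\,|t|+|\gamma^\circ|\,]_r\le d+2A$. On this event, \eqref{eq:elem} and H\"older's inequality give
\begin{equation}\label{eq:mono}
\|\Delta_T\|_*\le C_A(d+d^{r-1}),\qquad \ip{\Delta_T}{t_T-\gamma^\circ}\ge c_ANd^r\min\{1,d\}.
\end{equation}
Indeed, up to constants, the two bounds are $d(d+2A)^{r-2}$ and $Nd^r$ for $r\ge2$, and they are $d^{r-1}$ and $Nd^2(d+2A)^{r-2}$ for $r<2$. Propositions~\ref{prop:smallball} and \ref{prop:RE} give, whp,
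\begin{equation}\label{eq:loc2}
\|\lambda-e\|\le Cd+o_P(1),\qquad \|\Delta\|\le\sqrt N\bigl(C\|\Delta_T\|_*+o_P(1)\bigr).
\end{equation}
Consequently
\[
\ip{\Delta_T}{t_T-\gamma^\circ}=\ip{Z\Delta}{\lambda-e}+\ip x{\gamma_H-t_H}+\ip{\Delta_T}{\gamma_T-\gamma^\circ}\le o_P(N)(1+d+d^{r-1}).
\]
As $[\gamma^\circ]_r=O_P(1)$, comparison with \eqref{eq:mono} yields $d=o_P(1)$. All claims now follow from \eqref{eq:mono} and \eqref{eq:loc2}.
\end{proof}

\subsection{Reduction to two propositions}

We return to the weights of Section~\ref{sec:overview}.

\begin{Proposition}\label{prop:coarse}
If $v\to0$, then $\|\psi-\Psi(0)\|$ and $\|\Psi(Z^\top e_0)-\Psi(0)\|$ are $o_P(\sqrt N)$, and $\E\|\Psi(\varsigma G)-\Psi(0)\|^2=o(N)$.
\end{Proposition}

\begin{Proposition}\label{prop:fine}
If $m^2=o(N)$, then $\|\psi-\Psi(Z^\top e_0)\|=o_P(m)$.
\end{Proposition}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
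We have $\tau|\theta_j|=\sqrt{\sigma_j}|\beta_j^*|$ and $\tau|b_j|=\mu|\beta_j^*|^{q-1}/\sqrt{\sigma_j}$. Lemma~\ref{lem:scalar} and \eqref{eq:dict} therefore give
\begin{equation}\label{eq:sizes}
B(\mu)\asymp S^2-\sigma_\xi^2,\qquad m^2\asymp N(v+1-\varsigma^2),\qquad \tau^2m^2\asymp\sigma_\xi^2v+B(\mu).
\end{equation}
Next we check that $\cR\asymp\tau^2m^2$. The upper bound is item~2 of Lemma~\ref{lem:scalar}. If $\varsigma\ge1/2$, item~3 gives $\cR_j\asymp\tau^2m_j^2$ for each $j$. If $\varsigma<1/2$, the monotonicity of $\Psi_j$ gives $\cR\ge\tau^2\|\Psi(0)\|^2/2\gtrsim\tau^2N\gtrsim\tau^2m^2$.

Along a subsequence, either $m^2/N$ is bounded below or it tends to zero. In the first case $\|\Psi(0)\|^2/N$ is bounded below, since $v\to0$, and all three items follow from Proposition~\ref{prop:coarse}. In the second case $\varsigma\to1$, so $e_0$ is spread by $(A_1)$. The three items then follow from Proposition~\ref{prop:fine} and Lemma~\ref{lem:seq}.
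\end{proof}

\subsection{Proof of Proposition~\ref{prop:coarse}}

Let $\bar\psi=\Psi(0)$, so that $\|\bar\psi\|^2\le N$ and $\bar\psi_j=a_j\phi(-\bar\psi_j)-\theta_j$. Put
\[
\eta=v^{1/4},\qquad T=\{j:\ a_j\le\eta,\ |\bar\psi_j|\le\eta^{-1/s}\},\qquad H=T^c .
\]
Then $|H|\lesssim Nv/\eta^2+N\eta^{2/s}=o(N)$, so the weights are flat. In particular $Z$ has rank $N$ whp, by Proposition~\ref{prop:smallball}. We have $[\bar\psi]_s^s\le\eta\cdot\eta^{-(s-2)/s}\le1$. On $T$, $|\theta_j|\le|\bar\psi_j|+a_j|\bar\psi_j|^{r-1}\le|\bar\psi_j|+1$. Hence $[\theta]_s=O(1)$.

Define $\psi'$ by $\psi'_H=\bar\psi_H$ and $\psi'_T=-\theta_T$. For $j\in T$ and real $x$,
\[
|\Psi_j(x)-\psi'_j|=a_j|x-\Psi_j(x)|^{r-1}\le a_j(|x|+|\bar\psi_j|)^{r-1}.
\]
Since $2r-2<s$, every $x\in\R^p$ satisfies
\[
\|\Psi(x)-\psi'\|^2\le\|x_H\|^2+C\eta N(1+[x]_s^s).
\]
Apply this with $x=0$, with $x=\varsigma G$, and with $x=Z^\top e_0$ (conditionally on $e_0$). We obtain $\|\bar\psi-\psi'\|=o(\sqrt N)$ and the last two claims of the proposition. It remains to show that $\|\psi-\psi'\|=o_P(\sqrt N)$.

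Let $e=e_0-Z\psi'/N$. The coordinates of $\sqrt Ne$ are i.i.d.\ and centered, with variance $\varsigma^2+\|\psi'\|^2/N\to1$ and bounded fourth moment. So $e$ is spread. The vector $e^{(j)}=e+\psi'_jz_j/N$ is independent of $z_j$, and $\gamma=Z^\top e$ satisfies
\[
\gamma_j=\ip{z_j}{e^{(j)}}-\psi'_j-\epsilon_j,\qquad \epsilon_j=\psi'_j\bigl(\|z_j\|^2/N-1\bigr).
\]
Here $\E\sum_j\epsilon_j^2\le M^4\|\psi'\|^2/N=O(1)$. Also $\max_j\|e^{(j)}\|=O_P(1)$, because $\E\sum_j(\psi'_j)^2\|z_j\|^2=O(N^2)$. Finally, $\E\bigl[|\ip{z_j}{e^{(j)}}|^s\ind\{\|e^{(j)}\|\le K\}\bigr]\le CK^s$. Markov's inequality now gives
\[
[\gamma]_s=O_P(1),\qquad \|\gamma_H+\bar\psi_H\|=O_P\bigl(1+\sqrt{|H|}\bigr)=o_P(\sqrt N).
\]
Let $x=(\psi-\psi')_H$ and $y=(\psi-\psi')_T$. By \eqref{eq:KKT}, $y_j=a_j\phi(t_j)$ and $Z_Hx+Z_Ty=Ne$. Since $x_j=a_j(\phi(t_j)-\phi(-\bar\psi_j))$ has the sign of $t_j+\bar\psi_j$, we have $\ip x{\gamma_H-t_H}\le\ip x{\gamma_H+\bar\psi_H}$. Proposition~\ref{prop:loc} applies and completes the proof. \qed

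\section{Control of the noise absorption part and of the estimation part}\label{sec:fine}

This section proves Proposition~\ref{prop:fine}. Let $\rho=m^2/N\to0$. By \eqref{eq:sizes}, $\varsigma\to1$. Thus $e=e_0$ is spread and independent of $Z$. Put
\[
\gamma=Z^\top e,\qquad \eta=\max\{\rho^{1/4},1/\log N\},\qquad T=\{j:\ a_j+|\theta_j|\le\eta\},\qquad H=T^c .
\]
By Lemma~\ref{lem:scalar}, $|H|\lesssim m^2/\eta^2=o(N)$, and $a_j+|\theta_j|\lesssim m_j$ on $T$. So the weights are flat, $[\gamma]_s=O_P(1)$, and $\|\gamma_H\|=o_P(\sqrt N)$.

Whp $Z_T$ has rank $N$. Let $\psi^0\in\R^T$ minimize $\sum_TP_j$ subject to $Z_T\psi^0=Ne$. Let $\lambda^0$ be its multiplier, with $\lambda^0=0$ if the rank is deficient, and put $t^0=Z^\top\lambda^0\in\R^p$. Then $\psi^0_j=a_j\phi(t_j^0)-\theta_j$ on $T$, and $(Z_T,e,\lambda^0)$ is independent of $Z_H$. Since $\E\|Z_T\theta_T\|^2=N\|\theta_T\|^2=o(N^2)$, Proposition~\ref{prop:loc}, applied with an empty estimation part, gives
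\begin{equation}\label{eq:lambda0}
\|\lambda^0-e\|+[t^0-\gamma]_r=o_P(1).
\end{equation}
In particular $\lambda^0$ is spread. For $u\in\R^N$ define
\[
\cD(u)=\sum_{j\in T}a_jD\bigl(t_j^0+\ip{z_j}u,\,t_j^0\bigr),\qquad Q(u)=\|u\|^2+(r-2)\ip eu^2 .
\]
Because $r>1$, whp $Q(u)\gtrsim\|u\|^2$ for all $u$.

\begin{Lemma}\label{lem:convex}
For each $\eps>0$ there is $\delta_1>0$ such that whp $\cD(u)\ge(1-\eps)NQ(u)/2$ for all $\|u\|\le\delta_1$. On the same event this remains true after deleting any one term from $\cD$.
\end{Lemma}

\begin{proof}
We have $\E\phi'(g)=\E[g\phi(g)]=\kappa$ and $\E[(g^2-1)\phi'(g)]=(r-2)\kappa$. Given $\eps'>0$, choose a continuous $h\ge0$ with compact support in $\R\setminus\{0\}$ and with $h<\phi'$ on its support, such that these two expectations change by at most $\eps'$ when $\phi'$ is replaced by $h$. There is $\delta_0>0$ such that $D(t+x,t)\ge h(t)x^2/2$ for all $t$ and all $|x|\le\delta_0$. Thus, for $\|u\|\le\delta_0/K$,
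\[
\cD(u)\ge\frac12\sum_{j\in T}a_jh(t_j^0)\ip{z_j}u^2\ind\{|\ip{z_j}u|\le K\|u\|\}.
\]
Apply Proposition~\ref{prop:gauss} to $\lambda^0$ with $K$ large. Whp the right-hand side is at least $\frac N2(Q(u)-C\eps'\|u\|^2)$ for all $u$. Each single term is at most $\eta\|h\|_\infty K^2\|u\|^2$. Taking $\eps'$ small proves the lemma.
\end{proof}

\subsection{The noise absorption part}

The next proof deletes one column at a time. This device is used for interpolants in \cite{KABY,ALSS}. For the dual problem it is the leave-one-out method for $M$-estimators, as in \cite{EK}.

\begin{Proposition}\label{prop:tail}
Let $\hat x=(\Psi_j(t_j^0))_{j\in H}$. Then $\|(\hat x,\psi^0)-\Psi(\gamma)\|=o_P(m)$. In particular $\|\hat x\|=O_P(m)$.
\end{Proposition}

\begin{proof}
Write the $j$-th coordinate of the difference as $m_jU_j$. We prove two facts:
\begin{itemize}
\item[(a)] $\max_j\E|U_j|^k\ind_\Omega=O(1)$ for $k=s/\max\{1,r-1\}>2$ and an event $\Omega$ that holds whp;
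\item[(b)] $U_j=o_P(1)$ along every deterministic sequence $j=j_N$.
\end{itemize}
Together they give $\max_j\E U_j^2\ind_\Omega\to0$, and the first claim follows from Markov's inequality. The second then follows from Lemma~\ref{lem:seq}.

For $j\in H$, the pair $(\lambda^0,e)$ is independent of $z_j$. Both facts follow from \eqref{eq:lambda0} and item~2 of Lemma~\ref{lem:scalar}, provided $\Omega\subset\{\|e\|,\|\lambda^0\|\le2\}$.

For $j\in T$, define $\lambda^{(j)}$ like $\lambda^0$, with $T\setminus\{j\}$ in place of $T$. Then $(\lambda^{(j)},e)$ is independent of $z_j$. Both $\|Z_T\theta_T\|^2$ and $\sum_T\theta_j^2\|z_j\|^2$ have mean $o(N^2)$. By Proposition~\ref{prop:smallball}, whp and for all $j\in T$ simultaneously, $Z_{T\setminus\{j\}}$ has rank $N$ and
\[
cN\|\lambda^{(j)}\|^r\le\sum_{i\in T\setminus\{j\}}a_i|\ip{z_i}{\lambda^{(j)}}|^r=\ip{Ne+Z_T\theta_T-\theta_jz_j}{\lambda^{(j)}}\le2N\|\lambda^{(j)}\| .
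\]
So we may include in $\Omega$ these rank conditions and the event $\max_j\|\lambda^{(j)}\|\le C$.

Put $u=\lambda^{(j)}-\lambda^0$ and $\gamma'_j=\ip{z_j}{\lambda^{(j)}}$. Subtract the two constraints and take the inner product with $u$. This gives
\begin{equation}\label{eq:loo}
\psi_j^0(\gamma'_j-t_j^0)=\sum_{i\in T\setminus\{j\}}a_i\bigl(\phi(t_i^0+\ip{z_i}u)-\phi(t_i^0)\bigr)\ip{z_i}u\ge0 .
\end{equation}
Hence $\psi_j^0$ lies between $0$ and $a_j\phi(\gamma'_j)-\theta_j$, and
\[
|\psi_j^0|\le a_j|\gamma'_j|^{r-1}+|\theta_j|\lesssim m_j(1+|\gamma'_j|)^{r-1}.
\]
By independence, $\E|\gamma'_j|^s\ind\{\|\lambda^{(j)}\|\le C\}\le C'$. Together with Lemma~\ref{lem:scalar}, this proves (a).

Along a sequence $j=j_N\in T$, the last display gives $\psi_j^0=O_P(\eta)$. The sum in \eqref{eq:loo} is at least $\cD(u)$ with the $j$-th term deleted. By Lemma~\ref{lem:convex} and convexity, it is whp at least $cN\min\{\|u\|^2,\|u\|\}$. The left-hand side of \eqref{eq:loo} is at most $|\psi_j^0|\|z_j\|\|u\|$. Therefore $\|u\|=O_P(\eta/\sqrt N)$, and $\gamma'_j-t_j^0=O_P(\eta)$.

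It also follows that $\|\lambda^{(j)}-e\|=o_P(1)$, so $\gamma'_j-\gamma_j=o_P(1)$ by independence. Thus $t_j^0+\psi_j^0=\gamma_j+o_P(1)$. As in \eqref{eq:fixed}, $\psi_j^0=\Psi_j(t_j^0+\psi_j^0)$, and equicontinuity gives (b).
\end{proof}

If $H=\emptyset$, then $\psi=\psi^0$ and Proposition~\ref{prop:fine} is proved. From now on $H\ne\emptyset$. Then $m\gtrsim\eta$, and so
\begin{equation}\label{eq:rholow}
\rho\gtrsim\frac1{N\log^2N}.
\end{equation}

\subsection{The cost of an error on the estimation part}

Call $(x,\Delta)\in\R^H\times\R^T$ \emph{admissible} if $Z_Hx+Z_T\Delta=0$. This means that $(x,\psi^0+\Delta)$ is feasible for the full problem. Define the nonnegative convex function
\[
\cD^*(\Delta)=\sum_{j\in T}\bigl(P_j(\psi_j^0+\Delta_j)-P_j(\psi_j^0)-t_j^0\Delta_j\bigr).
\]
The convex conjugate of the $j$-th summand is $y\mapsto a_jD(t_j^0+y,t_j^0)$.

\begin{Lemma}\label{lem:upper}
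Whp there is $\hat\Delta$ such that $(\hat x,\hat\Delta)$ is admissible and $\cD^*(\hat\Delta)\le\|\hat x\|^2/2+o_P(m^2)$.
\end{Lemma}

\begin{proof}
Let $f=Z_H\hat x$. By Proposition~\ref{prop:op}, $\|f\|\le(1+o_P(1))\sqrt N\|\hat x\|=o_P(N)$. Moreover $|\ip ef|\le\|\gamma_H\|\|\hat x\|=o_P(\sqrt Nm)$. Lagrange duality gives
\[
\min\{\cD^*(\Delta):Z_T\Delta=-f\}=\sup_u\{-\ip fu-\cD(u)\}.
\]
The concave function on the right vanishes at $0$. By Lemma~\ref{lem:convex} it is whp negative on the sphere $\|u\|=\delta_1$, so the supremum is attained inside that sphere. Using the lemma again, the supremum is at most $(\|f\|^2+C\ip ef^2)/(2(1-\eps)N)$. Since $\eps$ is arbitrary, the claim follows.
\end{proof}

The matching lower bound is the main step of the proof.

\begin{Proposition}\label{prop:cost}
Fix $L\ge1$. Uniformly over admissible $(x,\Delta)$ with $\cD^*(\Delta)\le Lm^2$,
\[
\|x\|^2+\|\Delta\|^2\le2\cD^*(\Delta)+o_P(m^2).
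\]
\end{Proposition}

\begin{proof}
All error terms below are uniform in $(x,\Delta)$. In this proof, $t_j$ is defined for $j\in T$ by $\Delta_j=a_j(\phi(t_j)-\phi(t_j^0))$. Then $\cD^*=\cD^*(\Delta)=\sum_Ta_jD_j$, where
\begin{equation}\label{eq:Dj}
D_j=D(t_j^0,t_j)=\int_{t_j^0}^{t_j}\bigl(\phi(t_j)-\phi(y)\bigr)\,dy,\qquad \Delta_j^2\asymp a_j^2D_j\bigl(|t_j|+|t_j^0|\bigr)^{r-2}.
\end{equation}
The last relation comes from \eqref{eq:elem}.

\paragraph{Step 1. A partition of $T$.} For $0<\delta<1/2$ let
\[
T_0=\{j\in T:|t_j^0|\notin[\delta,1/\delta]\},\quad T_1=\{j\in T\setminus T_0:|t_j-t_j^0|\le\delta^2\},\quad T_2=T\setminus(T_0\cup T_1).
\]
Let $h_\delta(t)=\phi'(\max\{\delta,\min\{|t|,1/\delta\}\})$. By dominated convergence, $\E h_\delta(g)\to\kappa$ as $\delta\to0$. By \eqref{eq:UI},
\[
W=\sup\Bigl\{\frac1N\sum_{j\in I}a_j\ip{z_j}u^2:\ \|u\|=1,\ I\subset T,\ \sum_{j\in I}a_j\le\sqrt\eta N\Bigr\}=o_P(1).
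\]
Now use Proposition~\ref{prop:gauss} for $\lambda^0$, together with \eqref{eq:lambda0}, and let $\delta\to0$ slowly enough. We can arrange that $\eta\delta^{-k}\to0$ for every fixed $k$, that $W/\delta=o_P(1)$, and that
\begin{equation}\label{eq:delta}
\sum_{j\in T_0}a_j=o_P(N),\qquad \sup_{u\perp e,\ \|u\|=1}\ \sum_{j\in T}a_jh_\delta(t_j^0)\ip{z_j}u^2\le(1+o_P(1))N .
\end{equation}
The quantity $D_j$ increases as $t_j$ moves away from $t_j^0$. So $D_j\gtrsim\delta^{4+|r-2|}$ on $T_2$, by \eqref{eq:elem}. Since $\rho\le\eta$, for large $N$ we get
\begin{equation}\label{eq:T2}
\sum_{j\in T_2}a_j\le C\delta^{-4-|r-2|}L\rho N\le\sqrt\eta N .
\end{equation}

\paragraph{Step 2. The set $T_1$.} For $j\in T_1$ we have $\phi'\le(1+C\delta)h_\delta(t_j^0)$ between $t_j^0$ and $t_j$. Multiplying the integrand in \eqref{eq:Dj} by $\phi'(y)$ and integrating gives $\Delta_j^2\le2(1+C\delta)a_j^2h_\delta(t_j^0)D_j$. Let $\Pi_e^\perp$ be the projection onto $e^\perp$. By Cauchy--Schwarz and \eqref{eq:delta},
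\begin{equation}\label{eq:T1}
\|\Pi_e^\perp Z\Delta_{T_1}\|\le(1+o_P(1))\sqrt{2N\cD^*},\qquad \|\Delta_{T_1}\|^2\le C\eta\|h_\delta\|_\infty Lm^2=o(m^2).
\end{equation}

\paragraph{Step 3. Case $r>2$.} Let $T'=T_0\cup T_2$, so that $\sum_{T'}a_j=o_P(N)$. Since $[\gamma]_s=O_P(1)$ and $s>r$, H\"older's inequality gives $[\gamma\ind_{T'}]_r=o_P(1)$. By \eqref{eq:elem}, $[t-t^0]_r^r\lesssim\cD^*/N=o(1)$. With \eqref{eq:lambda0} we get $[(|t|+|t^0|)\ind_{T'}]_r=o_P(1)$. Now use \eqref{eq:Dj} and H\"older's inequality with $\frac1q=\frac12+\frac{r-2}{2r}$:
\[
\|\Delta_{T'}\|_*\lesssim(\cD^*/N)^{1/2}\bigl[(|t|+|t^0|)\ind_{T'}\bigr]_r^{(r-2)/2}=o_P(m/\sqrt N).
\]
Let $y=(x,\Delta_{T'})$. Proposition~\ref{prop:RE} gives $\|Zy\|\ge(1-o_P(1))\sqrt N\|y\|-o_P(\sqrt Nm)$. Moreover
\[
|\ip e{Zy}|\le\|\gamma_H\|\|x\|+N[\gamma]_r\|\Delta_{T'}\|_*=o_P(\sqrt N)(\|y\|+m).
\]
By admissibility, $Zy=-Z\Delta_{T_1}$. So \eqref{eq:T1} yields $\|y\|\le\sqrt{2\cD^*}+o_P(m)$. As $\|x\|^2+\|\Delta\|^2=\|y\|^2+\|\Delta_{T_1}\|^2$, this case is complete.

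\paragraph{Step 4. Case $r\le2$.} For any $\epsilon>0$, distinguish whether or not $|t_j|+|t_j^0|\ge\epsilon$. Then \eqref{eq:Dj} gives
\begin{equation}\label{eq:dich}
\Delta_j^2\lesssim a_j^2\max\{|t_j^0|,\epsilon\}^{r-2}\bigl(D_j+\epsilon^r\ind\{|t_j^0|\le\epsilon\}\bigr).
\end{equation}
Taking $\epsilon=\delta$ and summing, we get $\|\Delta\|^2\lesssim\eta\delta^{r-2}Lm^2+\delta^{2r-2}m^2=o(m^2)$. On $T_2$ the same choice gives $\Delta_j^2\lesssim a_j^2D_j/\delta$. By Cauchy--Schwarz and \eqref{eq:T2},
\begin{equation}\label{eq:T2b}
\|Z\Delta_{T_2}\|^2\lesssim NW\cD^*/\delta=o_P(Nm^2).
\end{equation}

We turn to $T_0$. Let $\epsilon_1=\sqrt\rho+N^{-1/2}$. By \eqref{eq:rholow} and since $r>1$, we have $\epsilon_1\rho^{r/2-1}\to0$. Since $\sum_Ta_j^2\lesssim\rho N$, Proposition~\ref{prop:anti} gives, uniformly in $y\ge0$,
\begin{equation}\label{eq:anti}
\sum_{j\in T}\omega_j\ind\{|t_j^0|\le y\}\le O_P(N)(y+\epsilon_1),\qquad \omega_j=a_j(1+\|z_j\|^2/N).
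\end{equation}
Put $d_j=a_j\max\{|t_j^0|,\sqrt\rho\}^{r-2}$ and $A=\sum_{j\in T_0}d_jz_jz_j^\top$. By \eqref{eq:dich} with $\epsilon=\sqrt\rho$, and by \eqref{eq:anti},
\[
\sum_{j\in T_0}\Delta_j^2/d_j\lesssim\cD^*+O_P(N\epsilon_1\rho^{r/2})=O_P(m^2).
\]

We claim that $\Tr A=o_P(N^2)$. The function $F(y)=\max\{y,\sqrt\rho\}^{r-2}\ind\{y<\delta\}$ is nonincreasing on $[0,\infty)$. Integrating \eqref{eq:anti} over its level sets shows that the indices with $|t_j^0|<\delta$ contribute at most
\[
O_P(N^2)\Bigl(\int_0^\delta F+\epsilon_1F(0)\Bigr)=O_P(N^2)\bigl(\delta^{r-1}+\epsilon_1\rho^{r/2-1}\bigr)=o_P(N^2).
\]
The indices with $|t_j^0|>1/\delta$ have $d_j\le a_j$. They contribute at most $(\sum_{T_0}a_j)^{1/2}(\sum_Ta_j\|z_j\|^4)^{1/2}=o_P(N^2)$. This proves the claim.

Choose deterministic integers $n=o(N)$ with $\Tr A=o_P(nN)$. Let $\Pi$ be the projection onto the span of $e$ and of $n$ leading eigenvectors of $A$. Then $\|\Pi^\perp A\Pi^\perp\|\le\Tr A/n=o_P(N)$. By Cauchy--Schwarz,
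\begin{equation}\label{eq:T0}
\|\Pi^\perp Z\Delta_{T_0}\|^2\le\|\Pi^\perp A\Pi^\perp\|\sum_{j\in T_0}\Delta_j^2/d_j=o_P(Nm^2).
\end{equation}
The projection $\Pi$ is a function of $(Z_T,e)$ alone, so it is independent of $Z_H$. Propositions~\ref{prop:RE} and \ref{prop:op} give $\|\Pi^\perp Z_Hx\|\ge(1-o_P(1))\sqrt N\|x\|$. On the other hand $Z_Hx=-Z_T\Delta$. Hence \eqref{eq:T1}, \eqref{eq:T2b} and \eqref{eq:T0} yield $\|x\|\le\sqrt{2\cD^*}+o_P(m)$, which completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fine}}

For an admissible pair we have $\ip{t_T^0}\Delta=-\ip{t_H^0}x$. Up to an additive constant, the objective at $(x,\psi^0+\Delta)$ is therefore
\[
\Phi(x)+\cD^*(\Delta),\qquad\text{where }\Phi(x)=\sum_{j\in H}\bigl(P_j(x_j)-t_j^0x_j\bigr).
\]
The function $\Phi$ is convex, and $\nabla\Phi(\hat x)=-\hat x$ by the definition of $\hat x$. Now let $x=\psi_H$ and $\Delta=\psi_T-\psi^0$, and write $\cD^*=\cD^*(\Delta)$. Comparing this optimal pair with the pair of Lemma~\ref{lem:upper}, we get
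\begin{equation}\label{eq:basic}
\cD^*\le\cD^*(\hat\Delta)+\ip{\hat x}{x-\hat x}\le\ip{\hat x}x-\tfrac12\|\hat x\|^2+o_P(m^2).
\end{equation}

Given $\eps>0$, choose $L\ge1$ such that $\|\hat x\|\le\sqrt Lm/4$ with probability at least $1-\eps$ for large $N$. We work on this event, outside an event of vanishing probability. Suppose that $\cD^*>Lm^2$, and let $\vartheta=Lm^2/\cD^*$. By convexity $\cD^*(\vartheta\Delta)\le Lm^2$, so Proposition~\ref{prop:cost} gives $\vartheta\|x\|\le2\sqrt Lm$. Then $\ip{\hat x}x\le\cD^*/2$, and \eqref{eq:basic} gives $\cD^*\le m^2$. This is a contradiction.

So $\cD^*\le Lm^2$, and Proposition~\ref{prop:cost} applies to $(x,\Delta)$ itself. Combined with \eqref{eq:basic}, it gives
\[
\|x-\hat x\|^2+\|\Delta\|^2\le o_P(m^2).
\]
Since $\eps$ is arbitrary, $\|\psi-(\hat x,\psi^0)\|=o_P(m)$. Proposition~\ref{prop:tail} finishes the proof. \qed

\section{Proofs of the necessary and sufficient conditions}\label{sec:nec}

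\subsection{Proof of Theorem~\ref{thm:nec}}

Suppose that the conclusion fails. Along a subsequence there are then $\eps_N\to0$ such that the events $\Omega_N=\{\cE(\hat\beta)\le\eps_N\sigma_\xi^2\}$ have probability bounded below. We show that $v\to0$ along this subsequence.

We work under $\PP(\cdot\mid\Omega_N)$. Every $o_P$, $O_P$ or whp statement under $\PP$ remains true under this measure. Proposition~\ref{prop:loc} remains available too, since its proof only combines such statements.

Use the notation of Section~\ref{sec:overview} with $S$ replaced by $\sigma_\xi$, and with $a_j=\alpha w_j$ for a deterministic $\alpha>0$ chosen below. Equations \eqref{eq:KKT} and \eqref{eq:fixed} hold for any $\alpha$. The vector $e=e_0$ is spread, and $\|\psi\|^2\le\eps_NN$. Let $\gamma=Z^\top e$. Since $N\|e\|^2=\ip\gamma\psi\le O_P(\sqrt{\eps_NNp})$, we have $p/N\to\infty$.

Let $H$ consist of the indices of the $L_0N$ largest $w_j$ and of the $L_0N$ largest $|\theta_j|$, and let $T=H^c$. Choose $\alpha$ so that $\kappa\sum_Ta_j=N$. Then $[\gamma]_s=O_P(1)$. Put $\bar a=\max_Ta_j$ and $\bar\theta=\max_T|\theta_j|$.

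\paragraph{Step 1. The weights are flat.} Choose signs with $\iota_j\theta_j=|\theta_j|$, and write $\lambda=\|\lambda\|u$ with $\|u\|=1$. If $\iota_j\ip{z_j}u\le-c$, then \eqref{eq:KKT} gives $|\psi_j|\ge a_j(c\|\lambda\|)^{r-1}+|\theta_j|$. Apply Proposition~\ref{prop:smallball} once with $\omega_j=\min\{a_j,\bar a\}^2$ and once with $\omega_j=\min\{|\theta_j|,\bar\theta\}^2$, for $j\in[p]$. Its hypothesis holds because in both cases at least $L_0N$ of the $\omega_j$ equal their maximum. We obtain, whp,
\begin{equation}\label{eq:nec1}
N\bar a^2\|\lambda\|^{2r-2}+\|\theta_T\|^2\lesssim\|\psi\|^2\le\eps_NN .
\end{equation}
In particular $\|\theta_T\|^2=o(N)$, so $\|Z_T\theta_T\|=o_P(N)$. By Proposition~\ref{prop:op}, $\|Z_H\psi_H\|=o_P(N)$. So \eqref{eq:KKT} gives
\begin{equation}\label{eq:nec2}
\Bigl\|\sum_{j\in T}a_j\phi(t_j)z_j-Ne\Bigr\|=o_P(N).
\end{equation}
Taking inner products with $e$ and with $\lambda$, we get
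\[
1+o_P(1)\le[t]_r^{r-1}[\gamma]_r,\qquad [t]_r^r\le(1+o_P(1))\|\lambda\| .
\]
Hence $1/\|\lambda\|=O_P(1)$, and \eqref{eq:nec1} forces $\bar a\to0$.

\paragraph{Step 2. The coordinates in $H$.} By \eqref{eq:nec2} and Proposition~\ref{prop:loc} with an empty estimation part, $\|\lambda-e\|=o_P(1)$. So $\|t_H-\gamma_H\|\le\|Z_H\|\|\lambda-e\|=o_P(\sqrt N)$. By \eqref{eq:fixed} and the Lipschitz property of $\Psi_j$,
\[
|\Psi_j(\gamma_j)|\le2|\psi_j|+|t_j-\gamma_j| .
\]
Lemma~\ref{lem:seq} with $I=H$ now gives $\sum_Hm_j^2=o(N)$. Together with Step~1, this shows that $\sum_{j\le p}\min\{1,a_j\}^2=o(N)$.

\paragraph{Step 3. Conclusion.} Let $\Lambda'=1/(2\kappa\alpha)$. By flatness,
\[
\sum_{j\le p}\frac{w_j}{w_j+\Lambda'}\ge\sum_{j\in T}\frac{2\kappa a_j}{1+2\kappa a_j}\sim2N .
\]
So $\Lambda\ge\Lambda'$ for large $N$, by \eqref{eq:Lambda}. Then $w_j/(w_j+\Lambda)\le\min\{1,2\kappa a_j\}$, and $v\to0$ by Step~2. \qed

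\subsection{Proof of Corollary~\ref{cor:iff}}

Along a subsequence on which $v$ is bounded below, the claim is Theorem~\ref{thm:nec}. Suppose that $v\to0$, and let $\mu_0=\nu\sigma_\xi^{2-q}$. By Theorem~\ref{thm:exact}, it suffices to show that $\min\{B(\mu),\sigma_\xi^2\}\asymp\min\{B(\mu_0),\sigma_\xi^2\}$.

If $S\le2\sigma_\xi$, then $\mu\asymp\mu_0$ and this is clear. If $S>2\sigma_\xi$, then $B(\mu)\gtrsim S^2$ by \eqref{eq:sizes}. Every summand of $x^{-2}B(\nu x^{2-q})$ is nonincreasing in $x$. Hence $B(\mu_0)/\sigma_\xi^2\ge B(\mu)/S^2\gtrsim1$, and both minima are of order $\sigma_\xi^2$. \qed

\subsection{Proof of Corollary~\ref{cor:split}}

\paragraph{Sufficiency.} If $\liminf\sigma_\xi>0$, combine Corollary~\ref{cor:iff} with \eqref{eq:vR} and \eqref{eq:BJ}. It remains to treat the case $\sigma_\xi\to0$. Let $f=\bxi+\bX\beta^*_{J^c}$, so that $\|f\|=o_P(\sqrt N)$. Proposition~\ref{prop:smallball} with $\omega_j=w_j\ind\{j\notin J\}$ gives, whp, $\|\bX_{J^c}^\top u\|_r\gtrsim\ell_J\|u\|$ for all $u$. By duality, $f=\bX\beta'$ for some $\beta'$ with $\|\beta'\|_q\lesssim\|f\|/\ell_J$. Since $\beta_J^*+\beta'$ interpolates the data, $\ell_J\|\hat\beta\|_q=o_P(\sqrt N)$.

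Apply Proposition~\ref{prop:RE} with $H=J$, $T=J^c$, $a_j=Nw_j/\ell_J^r$ and $x=\Sigma^{1/2}(\hat\beta-\beta_J^*)$. Here $Zx=f$ and $N\|x_T\|_*=\ell_J\|\hat\beta_{J^c}\|_q$. So $\|x\|=o_P(1)$, and $\cE(\hat\beta)=o_P(1)$.

\paragraph{Necessity.} Theorems~\ref{thm:nec} and \ref{thm:exact}, together with \eqref{eq:sizes}, give $m^2=o(N)$ and $S\sim\sigma_\xi$. In the notation of Section~\ref{sec:overview}, let
\[
J=\bigl\{j:\ a_j+|\theta_j|>1,\ \ |b_j|\le\max\{1,|\theta_j|\}\bigr\}.
\]
On $J$ we have $m_j\gtrsim1+|b_j|$, so $|J|=o(N)$. For $j\notin J$ there are two cases. Either $a_j+|\theta_j|\le1$, or $|b_j|>\max\{1,|\theta_j|\}$, which implies $a_j\le|\theta_j|\le m_j$. In both cases $a_j+|\theta_j|\lesssim m_j$, and so $\sum_{J^c}(a_j^2+\theta_j^2)=o(N)$.

This gives the third condition in \eqref{eq:ALSS}. By \eqref{eq:Lambda} it also gives $\kappa\sum_{J^c}a_j\sim N$. Hence $N/R_J\to0$ and $\ell_J^r\sim N\Lambda$, so that $\nu\asymp(\ell_J/\sqrt N)^q$. Finally,
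\[
\mu\|\beta_J^*\|_q^q=\tau^2\sum_{j\in J}|\theta_jb_j|\lesssim\|\Sigma^{1/2}\beta^*\|\,\tau m\to0,
\]
which is the second condition. \qed

\section{Dvoretzky--Milman type results}\label{sec:DM}

We use symmetrization and the contraction principle \cite{LT}, and the inequalities of Hoeffding, Bernstein and McDiarmid together with nets of the sphere \cite{Ver}. The first two proofs follow the small-ball method of \cite{KM}. Proposition~\ref{prop:gauss} is related to the uniform Wasserstein bounds for marginals in \cite{BM}. A central limit theorem along spread directions of the dual problem is also used in \cite{BS}.

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:smallball}]
For a unit vector $u$, the variable $V_j=\iota_j\ip{z_j}u$ is centered, with variance $1$ and bounded fourth moment. So its negative part has mean $\E|V_j|/2\gtrsim1$. The Paley--Zygmund inequality gives $\PP(V_j\le-2c)\ge2c$ for some $c>0$. Let $\chi$ be a $(1/c)$-Lipschitz function with $\ind\{y\le-2c\}\le\chi(y)\le\ind\{y\le-c\}$. By symmetrization and contraction,
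\[
\E\sup_{\|u\|=1}\Bigl|\sum_j\omega_j\bigl(\chi(V_j)-\E\chi(V_j)\bigr)\Bigr|\le C\Bigl(N\sum_j\omega_j^2\Bigr)^{1/2}\le\frac C{\sqrt{L_0}}\sum_j\omega_j .
\]
For large $L_0$ this is at most $\frac c2\sum_j\omega_j$. By McDiarmid's inequality, the supremum exceeds its mean by more than $\frac c2\sum_j\omega_j$ with probability at most $\exp(-c'N)$. This proves the first claim. For the second, take $\omega_j=a_j\ind\{j\in T\}$ and note that one index contributes at most $\max_Ta_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:RE}]
We may assume $\eps<1$. Let $\zeta^{(1)},\dots,\zeta^{(N)}$ be the rows of $Z$, and let $F(y)=\min\{y^2,K^2\}$. Choose $K$ so that $\E F(\ip\zeta x)\ge1-\eps/2$ for all unit vectors $x$; this is possible by the fourth moment bound. Let $\mathcal K$ be the set of unit vectors supported on $H\cup T$ with $\|x_T\|_*\le\delta/\sqrt N$.

Let $V=\sum_k\epsilon_k\zeta^{(k)}$, with independent random signs $\epsilon_k$. Then
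\[
\E\sup_{x\in\mathcal K}|\ip Vx|\le\E\|V_H\|+\delta\sqrt N\,\E[V]_r\le\sqrt{N|H|}+C\delta N .
\]
The function $F$ is bounded and $2K$-Lipschitz. Symmetrization, contraction and McDiarmid's inequality give
\[
\sup_{x\in\mathcal K}\Bigl|\frac1N\sum_kF(\ip{\zeta^{(k)}}x)-\E F(\ip\zeta x)\Bigr|\le CK\delta+o_P(1).
\]
For small $\delta$, whp $\|Zx\|^2\ge(1-\eps)N$ on $\mathcal K$. For unit vectors outside $\mathcal K$, the claimed inequality with $C_\eps=1/\delta$ has a negative right-hand side. Homogeneity concludes the proof.
\end{proof}

\subsection{Upper bounds}

Lata\l a's inequality \cite[Theorem~2]{Lat} states that a matrix $V$ with independent centered entries satisfies
\[
\E\|V\|\le C\Bigl(\max_i\Bigl(\sum_j\E V_{ij}^2\Bigr)^{1/2}+\max_j\Bigl(\sum_i\E V_{ij}^2\Bigr)^{1/2}+\Bigl(\sum_{i,j}\E V_{ij}^4\Bigr)^{1/4}\Bigr).
\]
Along with Proposition~\ref{prop:op}, we prove that for flat weights
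\begin{equation}\label{eq:BY}
\sup_{\|u\|=1}\sum_{j\in T}a_j\ip{z_j}u^2\le(1+o_P(1))\sum_{j\in T}a_j .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:op} and of \eqref{eq:BY}]
The first claim of the proposition is immediate from Lata\l a's inequality. For the others, write $Z=Z'+Z''$, where $Z'_{kj}$ is $Z_{kj}\ind\{|Z_{kj}|\le K\}$ minus its mean. The entries of $Z'$ are bounded and have variance at most $1$. Those of $Z''$ are centered, with variance at most $M^4/K^2$ and fourth moment at most $16M^4$. For $|H|=o(N)$ and for flat weights, Lata\l a's inequality gives
\[
\E\|Z''_H\|\le C\sqrt N/K+o(\sqrt N),\qquad \E\|Z''_T\diag(\sqrt{a_j})\|\le C\sqrt N/K+o(\sqrt N).
\]
It therefore suffices to prove the three remaining claims for $Z'$, with $K$ fixed.

Fix unit vectors $x,u$ and $\eps\in(0,1)$. The inequalities of Bernstein and Hoeffding give
\begin{gather*}
\PP\bigl(\bigl|\|Z'_Hx\|^2-\E\|Z'_Hx\|^2\bigr|>\eps N\bigr)+\PP\bigl(|\ip u{Z'_Hx}|>\eps\sqrt N\bigr)\le4\exp(-c_K\eps^2N),\\
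\PP\Bigl(\Bigl|\sum_{j\in T}a_j\bigl(\ip{z'_j}u^2-\E\ip{z'_j}u^2\bigr)\Bigr|>\eps N\Bigr)\le2\exp\Bigl(-\frac{c_K\eps^2N}{\max_Ta_j}\Bigr).
\end{gather*}
The norm of a quadratic or bilinear form is at most twice its largest absolute value on $1/4$-nets of the spheres. For the first line we need nets in $\R^H$ and in the range of $\Pi$, and these have size $\exp(o(N))$. For the second line the net has size at most $9^N$, while $\max_Ta_j\to0$. Union bounds conclude the proof.
\end{proof}

\subsection{Gaussian behavior of the marginals}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $F:\R^2\to\R$ be bounded and Lipschitz. We first show that
\begin{equation}\label{eq:ULLN}
\sup_{\|\lambda\|,\|u\|\le2}\frac1N\Bigl|\sum_{j\in T}a_j\Bigl(F(\ip{z_j}\lambda,\ip{z_j}u)-\E F(\ip{z_j}\lambda,\ip{z_j}u)\Bigr)\Bigr|=o_P(1).
\end{equation}
By \eqref{eq:BY} and Cauchy--Schwarz, the expression under the supremum is whp Lipschitz in $(\lambda,u)$, with a bounded constant. At a fixed point, Hoeffding's inequality bounds the probability that it exceeds $\eps$ by $2\exp(-c_F\eps^2N/\max_Ta_j)$. A union bound over an $\eps$-net of size $(C/\eps)^{2N}$ proves \eqref{eq:ULLN}.

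Apply \eqref{eq:ULLN} to $F(x,y)=\min\{y^2,K^2/4\}$. For unit $u$ its expectation is at least $1-C/K^2$. Subtracting from \eqref{eq:BY} and using $y^2\ind\{|y|>K\}\le\frac43(y^2-F(x,y))$, we obtain \eqref{eq:UI}.

By uniform approximation we may assume that $h$ is Lipschitz. Clipping $y$ and using \eqref{eq:UI}, we extend \eqref{eq:ULLN} to $F(x,y)=h(x)y^i$ for $i=0,1,2$. It remains to show that
\[
\E\,h(\ip{z_j}\lambda)\ip{z_j}u^i-\E\,h(\ip G\lambda)\ip Gu^i\to0
\]
for all deterministic sequences $j,\lambda,u$ with $\|\lambda\|\le2$, $\|u\|\le1$ and $\|\lambda\|_\infty\le\eps_N\to0$. The Gaussian expectations are then those in the statement, up to $o(1)$, when $\|\lambda\|\to1$.

Let $I=\{k:u_k^2>\eps_N\}$. Then $|I|\le1/\eps_N$, so $\|\lambda_I\|^2\le\eps_N$. We may therefore replace $\lambda$ by $\lambda_{I^c}$ in both terms. The variable $\ip{z_j}{u_I}$ is independent of the pair $(\ip{z_j}{\lambda_{I^c}},\ip{z_j}{u_{I^c}})$. It enters only through its first two moments, which agree with the Gaussian ones. The coefficients of the pair tend to zero uniformly. So Lyapunov's central limit theorem applies to the pair, along any subsequence on which its covariance converges. The bounded fourth moments give convergence of the expectations.
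\end{proof}

\subsection{Anti-concentration}

Let $\mathcal Q(V,\ell)=\sup_y\PP(y\le V\le y+\ell)$. The Kolmogorov--Rogozin inequality \cite{Rog} states that, for independent $V_k$ and $\ell>0$,
\[
\mathcal Q\Bigl(\sum_kV_k,\ell\Bigr)\le C\Bigl(\sum_k\bigl(1-\mathcal Q(V_k,\ell)\bigr)\Bigr)^{-1/2}.
\]
We also use the following consequence of Dudley's entropy bound and of the uniform covering bound for VC classes \cite[Corollary~2.2.8 and Theorem~2.6.4]{VW}. If $\mathcal C$ is a class of sets of VC dimension $n\ge1$, then for fixed points $z_j$, fixed numbers $\omega_j$ and independent random signs $\epsilon_j$,
\[
\E\sup_{A\in\mathcal C}\Bigl|\sum_j\epsilon_j\omega_j\ind\{z_j\in A\}\Bigr|\le C\Bigl(n\sum_j\omega_j^2\Bigr)^{1/2}.
\]

\begin{proof}[Proof of Proposition~\ref{prop:anti}]
By the Paley--Zygmund inequality and the law of large numbers, whp at least $2cN$ coordinates of $\bxi$ have modulus at least $2c\sigma_\xi$. So whp $\lambda$ belongs to the set $\mathcal L$ of vectors having at least $cN$ coordinates of modulus at least $c/\sqrt N$.

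The Paley--Zygmund inequality for the difference of two independent copies of $\zeta_j$ gives $\mathcal Q(\zeta_j,1/2)\le1-c'$. Fix $u\in\mathcal L$. Apply the Kolmogorov--Rogozin inequality with $\ell=c/(2\sqrt N)$, and cover $[-x,x]$ by intervals of that length. We get $\PP(|\ip{z_j}u|\le x)\le C(x+N^{-1/2})$, even conditionally on any one coordinate of $z_j$. Hence
\[
\sum_{j\in T}\E\,\omega_j\ind\{|\ip{z_j}u|\le x\}\le C(Nx+\sqrt N).
\]
The slabs $\{z:|\ip zu|\le x\}$ are intersections of two half-spaces, so they form a class of VC dimension $O(N)$. Also $\E\sum_T\omega_j^2\lesssim\sum_Ta_j^2$. By symmetrization, the supremum over $u$ and $x$ of the centered sum has mean at most $C(N\sum_Ta_j^2)^{1/2}$. Markov's inequality concludes the proof.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:scalar}}

We drop the index $j$. As a proximal map on the line, $\Psi$ is nondecreasing and $1$-Lipschitz, and so is $t(x)=x-\Psi(x)$. Since $x-t=a(\phi(t)-\phi(b))$, the point $t$ lies between $b$ and $x$. Comparing $t$ with the midpoint of $b$ and $x$ gives
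\begin{equation}\label{eq:sandwich}
\min\Bigl\{\frac{|x-b|}2,\ a\Bigl|\phi\Bigl(\frac{x+b}2\Bigr)-\phi(b)\Bigr|\Bigr\}\le|\Psi(x)|\le\min\bigl\{|x-b|,\ a|\phi(x)-\phi(b)|\bigr\}.
\end{equation}
Recall that $|\theta|=a|b|^{r-1}$. Considering the cases $|b|\le1$ and $|b|>1$ separately, we find
\begin{equation}\label{eq:mj}
m_j\asymp\min\bigl\{1+|b|,\ a(1+|b|)^{r-1}\bigr\}\asymp\min\{1+|b|,\ a+|\theta|\}.
\end{equation}
Item~1 and the bound in item~2 follow from \eqref{eq:sandwich} and \eqref{eq:mj}.

For equicontinuity, suppose first that $a+|\theta|>1$. Then $m_j\gtrsim1$, and $\Psi$ is $1$-Lipschitz. Otherwise $m_j\ge a$ and $\Psi(x)-\Psi(y)=a(\phi(t(x))-\phi(t(y)))$. Here $t$ is $1$-Lipschitz with $|t(0)|\le|\theta|\le1$, which suffices.

By \eqref{eq:elem}, $|\phi(b+y)-\phi(b)|\ge c_\delta(1+|b|)^{r-1}$ whenever $|y|\ge\delta(1+|b|)/2$. With \eqref{eq:sandwich} and \eqref{eq:mj}, this gives the lower bound in item~3. Finally, let $\delta\le1/4$ and $K\ge1$. The probability in item~3 is at most $\delta(1+K)$ if $|b|\le K$, and at most $\PP(|g|\ge K/2)$ otherwise. So it tends to zero uniformly in $b$. \qed

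\subsection{Proof of Lemma~\ref{lem:seq}}

By conditioning we may take $e$ deterministic. The $\gamma_j$ are then independent and bounded in $L^s$. By Lyapunov's theorem they converge in law to $g$, uniformly in $j$. By item~2 of Lemma~\ref{lem:scalar}, the variables $U_j=\Psi_j(\gamma_j)^2/m_j^2$ are bounded in $L^k$ for some $k>1$. Markov's inequality gives the upper bound in the first claim.

By item~3 of that lemma, $\limsup_N\max_j\PP(U_j<c_\delta^2)$ is at most some $\pi(\delta)$, with $\pi(\delta)\to0$ as $\delta\to0$. By Markov's inequality, the indices with $U_j<c_\delta^2$ carry more than half of $\sum_Im_j^2$ with probability at most $2\pi(\delta)+o(1)$. This gives the lower bound.

For the second claim, equicontinuity and uniform integrability give $\max_j|\E U_j-\E\Psi_j(\varsigma g)^2/m_j^2|\to0$. It remains to show that $\sum_jm_j^2(U_j-\E U_j)=o_P(m^2)$. Choose $\eps_N\to0$ with $\max_j\min\{1,m_j\}\le\eps_N^2m$. The sum over the indices with $m_j\le\eps_Nm$ is $o_P(m^2)$, by the weak law of large numbers for uniformly integrable independent variables with uniformly small weights. For the other indices, $\min\{1,m_j\}<\eps_Nm_j$, and so $m_j>1/\eps_N$. Since $\Psi_j$ is $1$-Lipschitz, these indices satisfy $\E|U_j-\Psi_j(0)^2/m_j^2|\le C\eps_N$. Their contribution is therefore $o_P(m^2)$ as well. \qed

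\begin{thebibliography}{ZBHRV17}

\bibitem[ALSS26]{ALSS} R.~Adamczak, G.~Lecu\'e, Z.~Shang and M.~Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.

\bibitem[BM22]{BM} D.~Bartl and S.~Mendelson. Structure preservation via the Wasserstein distance. arXiv:2209.07058, 2022.

\bibitem[BLLT20]{BLLT} P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.}, 117:30063--30070, 2020.

\bibitem[BS26]{BS} D.~Barzilai and O.~Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.

\bibitem[CM24]{CM} C.~Cheng and A.~Montanari. Dimension free ridge regression. \emph{Ann. Statist.}, 52:2879--2912, 2024.

\bibitem[DRSY22]{DRSY} K.~Donhauser, N.~Ruggeri, S.~Stojanovic and F.~Yang. Fast rates for noisy interpolation require rethinking the effect of inductive bias. In \emph{ICML}, pages 5397--5428, 2022.

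\bibitem[EK18]{EK} N.~El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields}, 170:95--175, 2018.

\bibitem[GLSS18]{GLSS} S.~Gunasekar, J.~Lee, D.~Soudry and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. In \emph{ICML}, pages 1832--1841, 2018.

\bibitem[HS22]{HS} Q.~Han and Y.~Shen. Universality of regularized regression estimators in high dimensions. arXiv:2206.07936, 2022.

\bibitem[HX23]{HX} Q.~Han and X.~Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044, 2023.

\bibitem[KZSS21]{KZSS} F.~Koehler, L.~Zhou, D.~J. Sutherland and N.~Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. In \emph{NeurIPS}, 2021.

\bibitem[KM15]{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015(23):12991--13008, 2015.

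\bibitem[KABY24]{KABY} G.~Kur, P.~Abdalla, P.~Bizeul and F.~Yang. Minimum norm interpolation meets the local theory of Banach spaces. In \emph{ICML}, pages 25726--25754, 2024.

\bibitem[KB26]{KB} G.~Kur and P.~Bizeul. Minimum norm interpolation via the local theory of Banach spaces: the role of $2$-uniform convexity. arXiv:2603.28956, 2026.

\bibitem[KRDM26]{KRDM} G.~Kur, I.~Rugina, C.~C.~J. Domin\'e and M.~Mondelli. Grokking through the lens of minimum-norm interpolation. arXiv:2609.38453, 2026.

\bibitem[Lat05]{Lat} R.~Lata\l a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.}, 133:1273--1282, 2005.

\bibitem[LS24]{LS} G.~Lecu\'e and Z.~Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. \emph{Probab. Theory Related Fields}, 2024.

\bibitem[LT91]{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

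\bibitem[Rog61]{Rog} B.~A. Rogozin. An estimate for concentration functions. \emph{Theory Probab. Appl.}, 6:94--97, 1961.

\bibitem[TB23]{TB} A.~Tsigler and P.~L. Bartlett. Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.}, 24(123):1--76, 2023.

\bibitem[VW96]{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[VH25]{VH} K.~N. Varma and B.~Hassibi. Optimal implicit bias in linear regression. arXiv:2506.17187, 2025.

\bibitem[Ver18]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[ZBHRV17]{ZBHRV} C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht and O.~Vinyals. Understanding deep learning requires rethinking generalization. In \emph{ICLR}, 2017.

\end{thebibliography}
\end{document}
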